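\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{What the Linear Best-Worst Method Remembers: The Inverse Problem, the Number of Weight Sets, and an Application to Published Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear model of the Best-Worst Method turns two vectors of pairwise comparisons into an output consisting of a weight set and an optimal objective value. Different inputs are known to give the same output in some instances. In this article, we determine how much of the input survives. For $n$ criteria and comparisons in $\{1,\ldots,a\}$, where $a$ is the best-to-worst value, we describe and count all inputs with a prescribed output. The output always determines the best-to-other vector to within one step of the scale, whereas the other-to-worst comparisons may range over the whole scale. We find the largest number of inputs sharing an output exactly, for all $n$ and $a$. We then prove that the $a^{2(n-2)}$ inputs produce only $\Theta\big(a\min\{a,n\}^2(2a-1)^{n-2}\big)$ different weight sets, uniformly in both parameters, and we obtain an asymptotic formula. For $a=9$, each further criterion multiplies the number of inputs by $81$ and the number of weight sets, in the limit, by $17$. Finally, we use the results to reconstruct expert comparisons from a published table of weights and to detect an impossible entry in another.
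\end{abstract}

\section{Introduction}
Many methods of multi-criteria decision-making obtain the weights of the criteria from pairwise comparisons on a short numerical scale, most often Saaty's scale $1,\ldots,9$ \cite{saaty}. The Best-Worst Method (BWM) of Rezaei \cite{rezaei15} asks two questions about each intermediate criterion: how it compares with the best criterion and how it compares with the worst. Either answer would suffice for a consistent decision-maker. Both are collected so that they can check and correct each other.

Several models turn these answers into weights, and the linear model \cite{rezaei16} is the most popular of them. Wu et al.\ \cite{wu} solved the original nonlinear model analytically, and Ratandhara and Kumar \cite{rk24} did the same for the multiplicative model. Beemsterboer et al.\ \cite{beem} showed that the linear and nonlinear weights may differ substantially. Liang et al.\ \cite{liang} developed consistency measures and thresholds. Ordinal violations were studied by Tu et al.\ \cite{tu} and, for logarithmic least squares weights, by Csat\'o \cite{csato}; see also the survey \cite{cb}. For the Analytic Hierarchy Process, Salo and H\"am\"al\"ainen \cite{salo} observed that a discrete scale yields unevenly spread weights.

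The work closest to ours is that of Ratandhara and Kumar \cite{rk25}, who solved the linear model in closed form. Their Corollary~1 gives sufficient conditions for two inputs to have the same weights and the same optimal value, and their five examples exhibit families of $4$, $9$, $75$, $2$ and $36$ such inputs. They regard this low sensitivity as a limitation of the model. Their examples raise a question that, to our knowledge, has not been asked: \emph{how much of its input does the linear BWM retain?} An answer should say which comparisons can be read back from the output, how many inputs can share an output, and how many different weight sets the model can produce.

This article answers all three parts. Theorem~\ref{inverse} replaces the sufficient conditions of \cite{rk25} by a complete description of the inputs with a given output, and Corollary~\ref{recover} shows that the loss falls almost entirely on the other-to-worst vector. Theorem~\ref{largest} gives the exact maximum number of inputs with a common output. Theorem~\ref{count} counts the weight sets. With $m$ intermediate criteria and best-to-worst value $a$, the $a^{2m}$ inputs yield
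\[
(1+o(1))\,\frac{a^3}{18}\,\big(2+e^{-m/(2a)}\big)\big(1-e^{-m/(2a)}\big)^2\,(2a-1)^m
\]
weight sets as $m$ and $a$ tend to infinity at any relative rate, and the order of magnitude is the same for all $m,a\ge2$. Thus the second question, which raises the number of possible answers per criterion from $a$ to $a^2$, raises the number of outcomes per criterion only from $a$ to $2a-1$.

Section~2 fixes the setting. Section~3 contains the three theorems and some numerical examples. Section~4 applies the results to published data, and Section~5 concludes.

\section{Basic Concepts and the Linear Best-Worst Method}
\subsection{Preliminaries}
Consider $n\ge3$ criteria with best criterion $b$ and worst criterion $w$. Let $D$ be the set of the remaining $m=n-2$ criteria. We write $a_{ij}$ for the stated preference of $i$ over $j$, and put
\[
a=a_{bw},\qquad p_i=a_{bi},\qquad q_i=a_{iw}\quad(i\in D).
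\]
The $p_i$ are the free entries of the best-to-other vector $A_b$, and the $q_i$ are those of the other-to-worst vector $A_w$. Throughout, $a\ge2$ is an integer and all comparisons lie in $S=\{1,\ldots,a\}$. The Saaty scale corresponds to $a\le9$. With $b$, $w$, $m$ and $a$ fixed, a Pairwise Comparison System (PCS) is a list of $m$ pairs $(p_i,q_i)\in S^2$.

\subsection{Linear BWM}
The linear BWM \cite{rezaei16} computes a weight set $W=(w_1,\ldots,w_n)$ from the problem
\begin{equation}\label{lp}
\begin{split}
&\min\ \epsilon\quad\text{subject to}\\
&|w_b-p_iw_i|\le\epsilon,\quad |w_i-q_iw_w|\le\epsilon\quad(i\in D),\qquad |w_b-aw_w|\le\epsilon,\\
&w_1+\cdots+w_n=1,\qquad w_1,\ldots,w_n\ge0.
\end{split}
\end{equation}

\begin{definition}
The \emph{output} of a PCS is the optimal solution $(W,\epsilon^*)$ of \eqref{lp}. The \emph{class} of an output is the set of all PCSs having it. We denote by $F(m,a)$ the largest size of a class, by $M(m,a)$ the number of outputs, and by $N(m,a)$ the number of weight sets occurring in outputs.
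\end{definition}

Clearly $N(m,a)\le M(m,a)\le a^{2m}$. Constants implied by $O(\cdot)$ are absolute, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

\section{The Information Retained by the Linear BWM}
We first describe the classes, then find the largest one, and then count the weight sets. Numerical examples close the section.

\subsection{Recovery of Comparisons}
\textbf{Notations:}
\begin{itemize}
\item A \emph{band} is a pair $(L,U)$ of real numbers with $0<L\le a\le U$. We put $\eta=(U-L)/2$ and $B=L+\eta$. Note that $U\le a+2\eta$.
\item A pair $(p,q)\in S^2$ is \emph{admissible} for the band if $p(q+\eta)\ge L$ and $p(q-\eta)\le U$. It is a \emph{lower pivot} if $p(q+\eta)=L$, and an \emph{upper pivot} if $p(q-\eta)=U$. Pivots are admissible, and no pair is a pivot of both kinds when $\eta>0$.
\item A lower pivot is \emph{required} if $L<a$, and an upper pivot is \emph{required} if $U>a$.
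\item The \emph{level} of an admissible pair is $\min\{q+\eta,U/p\}$. For $x>0$, the \emph{cell} $\Gamma(x)$ is the set of admissible pairs of level $x$.
\item For positive weights $W$ with sum $1$ and for $\epsilon\ge0$, we put
\begin{equation}\label{coord}
L=\frac{w_b-\epsilon}{w_w},\qquad U=\frac{w_b+\epsilon}{w_w},\qquad x_i=\frac{w_i}{w_w}\quad(i\in D).
\end{equation}
Then $\eta=\epsilon/w_w$ and $B=w_b/w_w$, and the numbers \eqref{coord} determine $(W,\epsilon)$.
\end{itemize}

The first proposition restates \cite[Theorem~2]{rk25} in a form that can be read backwards, and its $\eta$ is the $\eta$ of that paper. We include a short proof, which uses their idea of comparing $\epsilon$ with $w_w$.

\begin{proposition}\label{opt}
For every PCS, problem \eqref{lp} has a unique optimal solution, and its weights are positive. A pair $(W,\epsilon)$ as in \eqref{coord} is this solution if and only if $(L,U)$ is a band, $(p_i,q_i)\in\Gamma(x_i)$ for all $i\in D$, and the PCS contains a pivot of each required kind.
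\end{proposition}
\begin{proof}
For $\lambda\ge0$, let
\[
\ell(\lambda)=\min\{a,\ p_i(q_i+\lambda):i\in D\},\qquad u(\lambda)=\max\{a,\ p_i(q_i-\lambda):i\in D\}.
\]
The function $h(\lambda)=u(\lambda)-\ell(\lambda)-2\lambda$ is continuous and decreases strictly from $h(0)\ge0$ to $-\infty$. The conditions on the band, on admissibility and on pivots together say that $L=\ell(\eta)$ and $U=u(\eta)$. They force $\eta$ to be the zero of $h$, so exactly one $(W,\epsilon)$ satisfies the stated conditions. It is feasible, because $|B-a|\le\eta$ and admissibility gives $|x_i-q_i|\le\eta$ and $L\le p_ix_i\le U$.

Let $(W',\epsilon')$ be feasible with $\epsilon'\le\epsilon$. We show that it equals $(W,\epsilon)$. If $\eta=0$, then $\epsilon'=\epsilon=0$, and the constraints determine the weights. Suppose that $\eta>0$. The constraints give
\begin{align*}
w_b'-\epsilon'&\le\min\{aw_w',\ p_i(q_iw_w'+\epsilon'):i\in D\},\\
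w_b'+\epsilon'&\ge\max\{aw_w',\ p_i(q_iw_w'-\epsilon'):i\in D\}.
\end{align*}
So either $w_w'=0$ or $h(\epsilon'/w_w')\le0$. In both cases $\eta w_w'\le\epsilon'\le\eta w_w$, and hence $w_w'\le w_w$. The first displayed inequality now gives $w_b'\le\ell(\eta)w_w+\epsilon=w_b$. Therefore
\[
w_i'\le\min\{q_iw_w+\epsilon,\ (w_b+\epsilon)/p_i\}=w_i\qquad(i\in D).
\]
Both weight sets have sum $1$, so $W'=W$, and then $\epsilon'=\epsilon$.
\end{proof}

\begin{lemma}\label{cell}
For a band and a number $x>0$, let
\[
V(x)=\{(p,q)\in S^2:px=U,\ |q-x|\le\eta\},\quad H(x)=\{(p,q)\in S^2:q=x-\eta,\ L\le px\le U\}.
\]
\begin{enumerate}
\item $\Gamma(x)=V(x)\cup H(x)$. If both sets are nonempty, then they intersect.
\item Every $(p,q)\in\Gamma(x)$ satisfies $L\le px\le U$ and $p>U/x-2$. In particular, $|H(x)|\le2$.
\item The only possible lower pivot in $\Gamma(x)$ is $(L/x,x-\eta)$, and the only possible upper pivot is $(U/x,x+\eta)$.
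\end{enumerate}
\end{lemma}
\begin{proof}
If $x=U/p\le q+\eta$, then admissibility reduces to $q-\eta\le x$, which gives $V(x)$. If $x=q+\eta\le U/p$, then it reduces to $px\ge L$, which gives $H(x)$. If both sets are nonempty, both contain $(U/x,x-\eta)$.

Statement 2 is clear on $V(x)$. On $H(x)$ we have $x>\eta$, so $U/x-p\le2\eta/x<2$. Finally, a lower pivot has level $q+\eta=L/p$, and an upper pivot has level $U/p=q-\eta$.
\end{proof}

\begin{theorem}\label{inverse}
Let $(W,\epsilon)$ be as in \eqref{coord}. If $(L,U)$ is not a band, no PCS has output $(W,\epsilon)$. Otherwise, the PCSs with this output are exactly the lists with $(p_i,q_i)\in V(x_i)\cup H(x_i)$ that contain a pivot of each required kind. Their number is
\begin{equation}\label{size}
\prod_{i\in D}\gamma_i-\chi_L\prod_{i\in D}(\gamma_i-\alpha_i)-\chi_U\prod_{i\in D}(\gamma_i-\beta_i)+\chi_L\chi_U\prod_{i\in D}(\gamma_i-\alpha_i-\beta_i).
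\end{equation}
Here $\gamma_i=|V(x_i)\cup H(x_i)|$, the numbers $\alpha_i,\beta_i\in\{0,1\}$ count the lower and upper pivots in this set, and $\chi_L,\chi_U$ are the indicators of $L<a$ and $U>a$.
\end{theorem}
\begin{proof}
The description follows from Proposition~\ref{opt} and Lemma~\ref{cell}. The four products count all lists, those without a lower pivot, those without an upper pivot and, when $\eta>0$, those with neither. Inclusion--exclusion gives \eqref{size}.
\end{proof}

The two comparison vectors therefore fare very differently.

\begin{corollary}\label{recover}
Let a PCS have output $(W,\epsilon^*)$, and put $k_i=\lfloor(w_b+\epsilon^*)/w_i\rfloor$ for $i\in D$.
\begin{enumerate}
\item We always have $p_i\in\{k_i-1,k_i\}$. If $w_i>2\epsilon^*$ or $(p_i+1)q_i>a$, then $p_i=k_i$.
\item If $p_i\ge2$ and $p_iq_i\ge a$, then $w_i=(w_b+\epsilon^*)/p_i$. If these two inequalities hold for every $i\in D$, then the class has at least $(1+\lfloor\min\{\eta,a/2\}\rfloor)^{m-1}$ members, where $\eta=\epsilon^*/w_w$.
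\item If $\epsilon^*<w_w/2$, then the output determines the PCS. The constant $1/2$ is best possible.
\end{enumerate}
\end{corollary}
\begin{proof}
1. The first claim is Lemma~\ref{cell}(2). If $p_i=k_i-1$, then $(p_i+1)x_i\le U$, so $x_i=q_i+\eta$. From $L\le p_ix_i$ we get $x_i\le2\eta$, and from $U\le a+2\eta$ we get $(p_i+1)q_i\le a$.

2. We have $p_i(q_i+\eta)\ge a+2\eta\ge U$, so $x_i=U/p_i$. For the second claim we may assume $\eta\ge1$. The PCS then has no lower pivot, so $L=a$. Also $x_i\ge1$ and $x_i-\eta\le a/2$. The interval $[x_i-\eta,x_i+\eta]$ therefore contains $[1,1+\eta]$, or contains $[a/2,a]$, or lies in $[1,a]$. In each case it contains at least $1+\lfloor\min\{\eta,a/2\}\rfloor$ elements of $S$. Keep one upper pivot fixed and let every other pair range over its $V(x_i)$.

3. If $\eta<1/2$, then $|V(x)|\le1$. Also $|H(x)|\le1$, since $H(x)\ne\emptyset$ implies $x\ge1>2\eta$. By Lemma~\ref{cell}(1), every cell has at most one pair. For $a=2$, the PCSs $((2,2),(2,1))$ and $((2,2),(2,2))$ have the same output, with $\eta=1/2$.
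\end{proof}

\subsection{The Largest Class}
We now compute $F(m,a)$. The first step is to find the largest cells.

\begin{lemma}\label{big}
For the band of an output, every cell has at most $a+1$ pairs. If $|\Gamma(x)|=a+1$, then $x=1+\eta$, and either
\[
\text{(i) } a=3,\ (L,U)=(2,4),\qquad\text{or}\qquad\text{(ii) } a\ge5,\ \eta\ge2,\ L=3+\eta.
\]
\end{lemma}
\begin{proof}
We have $|V(x)|\le a$ and $|H(x)|\le2\le a$. By Lemma~\ref{cell}(1), $|\Gamma(x)|\le a+1$, and equality requires $|V(x)|=a$ and $|H(x)|=2$. In that case $x-\eta\in S$ and $V(x)=\{U/x\}\times S$. Hence $x=1+\eta$ and $a\le1+2\eta$. From $|H(x)|=2$ we get $U/x\ge2$ and $x\le2\eta$, so $\eta\ge1$. Since $U\le a+2\eta\le1+4\eta<4x$, the integer $U/x$ is $2$ or $3$.

If $U=3x$, then $L=3+\eta\le a\le1+2\eta$, which gives (ii). If $U=2x$, then $L=2$ and $U\ge4$. Here $a=2$ is impossible, as the required upper pivot $(p,q)$ would give $U=p(q-\eta)\le2$. So a lower pivot is required, and it gives $2\ge1+\eta$. Thus $\eta=1$ and $a=3$, which is (i).
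\end{proof}

\begin{theorem}\label{largest}
For every $m\ge1$,
\[
F(m,a)=\begin{cases}
a^m-(a-1)^m&\text{if }a=2\text{ or }4,\\
\max\{3^m-2^m,\ 4^m-2\cdot3^m+2^m\}&\text{if }a=3,\\
6^m-5^m&\text{if }a=5,\\
\displaystyle\max_{1\le k\le m}\,(a+1)^{m-k}\big(a^k-(a-1)^k\big)&\text{if }a\ge6.
\end{cases}
\]
\end{theorem}
\begin{proof}
Classes with $\eta=0$ have one member, so consider an output with $\eta>0$. Choose a required kind of pivot. Let $J\ne\emptyset$ be the set of $i\in D$ for which $\Gamma(x_i)$ contains a pivot of this kind. The class has at most
\begin{equation}\label{one}
\prod_{i\in D\setminus J}\gamma_i\cdot\Big(\prod_{i\in J}\gamma_i-\prod_{i\in J}(\gamma_i-1)\Big)
\end{equation}
members. This expression is nondecreasing in each $\gamma_i\ge1$. If all $\gamma_i\le c$, it is at most $c^m-c^{m-|J|}(c-1)^{|J|}\le c^m-(c-1)^m$.

\emph{The case $a\le4$.} By Lemma~\ref{big}, we may take $c=a$ except in case (i). The bound $a^m-(a-1)^m$ is attained by the PCS in which every pair is $(a,a)$. Indeed, it has $L=a$ and $\eta=a(a-1)/(a+2)\ge(a-1)/2$, all its levels equal $a-\eta$, and $V(a-\eta)=\{a\}\times S$.

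In case (i), both kinds of pivot are required. The only pivots are $(1,1)$ and $(2,3)$, and both lie in $\Gamma(2)=\{(1,1),(2,1),(2,2),(2,3)\}$. If $k$ criteria have level $2$, the class has at most $4^{m-k}(4^k-2\cdot3^k+2^k)$ members. This counts the words of length $m$ on four letters whose first $k$ positions contain two given letters. It is largest for $k=m$, where it equals \eqref{size}.

\emph{The case $a\ge5$, upper bound.} For $a=5$, take $c=6$. For $a\ge6$, it suffices by \eqref{one} to choose the kind of pivot so that $\gamma_i\le a$ for all $i\in J$. This is automatic unless we are in case (ii), where the only cell that can have $a+1$ pairs is $\Gamma(1+\eta)$. This cell has no lower pivot, because $1<(3+\eta)/(1+\eta)<2$. If $L<a$, we therefore choose lower pivots. If $L=a$, then $\eta=a-3$ and $1+2\eta=2a-5>a$, so the cell has no upper pivot, and we choose upper pivots.

\emph{The case $a\ge5$, attainment.} Take the band $(a,3a-6)$, for which $\eta=a-3$ and only an upper pivot is required. By Lemma~\ref{cell},
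\[
\Gamma(a-2)=(\{3\}\times S)\cup\{(2,1)\}.
\]
For $a=5$, this cell contains the upper pivot $(3,5)$, and taking all $x_i=3$ gives $6^m-5^m$ PCSs. For $a\ge6$ it contains no upper pivot, while $\Gamma(3)=\{a-2\}\times S$ contains the upper pivot $(a-2,a)$. Give $k$ criteria the level $3$ and the others the level $a-2$. Then \eqref{size} equals $(a+1)^{m-k}(a^k-(a-1)^k)$.
\end{proof}

Table~\ref{Ftable} lists the values for the Saaty scale. If $m\ge2$, every other-to-worst comparison $q_i$ takes all $a$ values within the class of the PCS whose pairs all equal $(a,a)$. So Corollary~\ref{recover}(1) has no counterpart for $A_w$.

\begin{table}[H]
\caption{The largest number $F(n-2,a)$ of PCSs with a common output}\label{Ftable}
\centering
\begin{tabular}{@{}crrrrrrrr@{}}
\toprule
&\multicolumn{8}{c}{$a=a_{bw}$}\\
\cmidrule{2-9}
$n$&2&3&4&5&6&7&8&9\\
\midrule
4&3&5&7&11&11&13&15&17\\
5&7&19&37&91&91&127&169&217\\
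6&15&110&175&671&671&1105&1695&2465\\
7&31&570&781&4651&4697&9031&15961&26281\\
8&63&2702&3367&31031&32879&72248&144495&269297\\
9&127&12138&14197&201811&230153&577984&1300455&2692970\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Number of Weight Sets}
In this subsection $m\ge2$. We count the bands according to their number of levels. Since the weights alone need not determine the band (see Example~2), we must also bound the overlap between different bands.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item Let $K=2a-1$ and $t=e^{-m/(2a)}$. For a band, $\kappa$ is the number of its levels, that is, of its nonempty cells.
\item The \emph{word} of an output is $(x_i)_{i\in D}$. Within one band, different words give different weight sets.
\item For real $k\ge2$, let $T(k)=k^m-2(k-1)^m+(k-2)^m$. For an integer $k$, this counts the words of length $m$ on $k$ letters that contain two given letters.
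\item A \emph{pivot quadruple} is a tuple $(p,q,r,s)\in S^4$ for which the numbers
\begin{equation}\label{quad}
\eta=\frac{rs-pq}{p+r+2},\qquad L=p(q+\eta),\qquad U=r(s-\eta)
\end{equation}
satisfy $L<a<U$. Then $(L,U)$ is the unique band with lower pivot $(p,q)$ and upper pivot $(r,s)$.
\item A pivot quadruple is \emph{principal} if $p=1$, $q<\eta$ and $a<q+2\eta$. In this case $L=q+\eta<a$, $B=q+2\eta$, $U=q+3\eta<3a$ and $\eta>a/3$.
\end{itemize}

\begin{lemma}\label{levels}
\leavevmode
\begin{enumerate}
\item Every band has $\kappa\le K$. If $\kappa=K$, its largest level is $\eta+\min\{a,B\}$.
\item For every $a\ge2$, some band with $\kappa=K$ has at least $T(K)$ outputs.
\item We have
\begin{equation}\label{upper}
M(m,a)\le K^m+a^2\big(K^m-(K-1)^m\big)+\sum_{\text{pivot quadruples}}T(\max\{\kappa,2\}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. Every level is among the $2a$ numbers $j+\eta$ and $U/j$ with $j\in S$, and is at most $\min\{a+\eta,U\}=\eta+\min\{a,B\}$. The numbers $a+\eta$ and $U$ either coincide, or the larger is not a level. Thus $\kappa\le K$, and equality forces their minimum to be a level.

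2. The quadruple $(1,1,a,a)$ has $\eta=(a^2-1)/(a+3)$, $L=1+\eta<a$ and $U=1+3\eta>a+\eta$. The pair $(1,j)$ has level $j+\eta$ for each $j\in S$. The pair $(k,a)$ has level $U/k$ for $2\le k\le a$, because $a-\eta=U/a\le U/k\le U/2<a+\eta$. An equality $j+\eta=U/k$ means $1-kj=(k-3)\eta$, which forces $k=2$ and $\eta\in\mathbb Z$. Since $\eta=a-3+8/(a+3)$, this requires $a=5$. So $\kappa=K$ for $a\ne5$. The pivot levels $1+\eta$ and $a-\eta$ differ, and all $T(K)$ words containing both give outputs.

For $a=5$, take the band $(5,75/7)$, which has $\eta=20/7$ and upper pivot $(5,5)$. The pairs $(2,1)$, $(2,2)$, $(1,3)$, $(1,4)$, $(1,5)$ give the levels $j+20/7$ for $1\le j\le5$. The pairs $(k,5)$ give the levels $75/(7k)$ for $2\le k\le5$. These nine levels are distinct, and the $9^m-8^m\ge T(9)$ words containing $15/7$ give outputs.

3. The first term bounds the outputs with $L=U=a$. If exactly one kind of pivot is required, a pivot $(p,q)$ of that kind determines the band: either $pq<a$ and $p(q+\eta)=a-2\eta$, or $pq>a$ and $p(q-\eta)=a+2\eta$. The word must contain the level of this pivot, which gives the second term.

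Every other output has a pivot quadruple whose two levels occur at different positions of the word. If these levels differ, there are $T(\kappa)$ such words. If both equal $x$, choose another letter $z$, adding one to the alphabet if necessary, and exchange $x$ and $z$ everywhere after the first $x$. This maps the words in question injectively to words containing both $x$ and $z$.
\end{proof}

\begin{lemma}\label{T}
The function $T$ is nondecreasing and has the following properties.
\begin{enumerate}
\item $T(k)\le(k/K)^{m-2}\,T(K)$ for $2\le k\le K$.
\item $T(K)\asymp\min\{1,m/a\}^2K^m$.
\item As $\min\{m,a\}\to\infty$, we have $T(K)\sim(1-t)^2K^m$ and $T(K-1)=(t+o(1))\,T(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the identity
\[
T(k)=m(m-1)\int_0^1\!\!\int_0^1(k-u-v)^{m-2}\,du\,dv.
\]
It gives monotonicity, and also statement 1, since $(k-u-v)/(K-u-v)\le k/K$.

For statement 2, note that $T(K)\le\min\{K^m,m^2K^{m-2}\}$. On the square $0\le u,v\le\frac14\min\{1,a/m\}$, Bernoulli's inequality gives $(K-u-v)^{m-2}\ge K^{m-2}/2$. This yields the matching lower bound.

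For statement 3, by passing to subsequences we may assume that $m/a$ is bounded or tends to infinity. In the first case, $(1-z/K)^{m-2}\sim t^z$ uniformly for $0\le z\le3$. Since $\int_0^1t^u\,du=2a(1-t)/m$, we get $T(K-j)\sim t^j(1-t)^2K^m$ for $j=0,1$. In the second case, $t\to0$ and $(K-1)^m=o(K^m)$, so $T(K)\sim K^m$ and $T(K-1)=o(K^m)$.
\end{proof}

The next lemma shows that almost all quadruples with nearly $K$ levels are principal.

\begin{lemma}\label{principal}
As $a\to\infty$, the pivot quadruples are distributed as follows.
\begin{enumerate}
\item There are $O(a^3)$ of them.
\item There are $a^3/9+o(a^3)$ principal ones with $3\nmid q$, and $a^3/18+o(a^3)$ with $3\mid q$. These have $\kappa\le K$ and $\kappa\le K-1$ respectively, with equality whenever $\eta\notin\mathbb Z$.
\item For fixed $\delta\in(0,1)$, at most $O(\sqrt\delta\,a^3)+o(a^3)$ non-principal ones have $\kappa>K-\delta a$.
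\end{enumerate}
\end{lemma}
\begin{proof}
1. The inequality $L<a$ gives $q<a/p$ and $0<\eta<a/p$. In particular, only $O(a\log a)$ pairs $(p,q)$ occur. By \eqref{quad}, increasing $s$ by one increases $\eta$ by $r/(p+r+2)$. For fixed $p,q,r$, a subinterval of $(0,a/p)$ of length $\rho$ therefore contains $\eta$ for at most $1+\rho(p+r+2)/r\le\rho+4a/r$ values of $s$. Summing over $r$, for fixed $(p,q)$ there are at most
\begin{equation}\label{strip}
a\rho+O(a\log a)
\end{equation}
pivot quadruples with $\eta$ in a given interval of length $\rho$. The total is at most $\sum_p a^3/p^2+O(a^2\log^2a)=O(a^3)$.

2. A tuple $(1,q,r,s)\in S^4$ is principal exactly when $q<a/2$ and $\eta$ lies in the interval
\[
I_q=\big(\max\{q,(a-q)/2\},\ a-q\big).
\]
Write $|I_q|$ for its length. For fixed $q$ and $r$, there are $|I_q|+O(a/r)$ integers $s$ with $\eta\in I_q$. They satisfy $0<s=\eta+U/r<a+3a/r$, so all but $O(a/r)$ of them lie in $S$. Each $q$ thus contributes $a|I_q|+O(a\log a)$ quadruples. Now
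\[
\sum_{q<a/2}|I_q|=a^2\Big(\int_0^{1/3}\frac{1-z}{2}\,dz+\int_{1/3}^{1/2}(1-2z)\,dz\Big)+O(a)=\frac{a^2}{6}+O(a),
\]
and the same sum over multiples of $3$ is $a^2/18+O(a)$. This proves the two counts.

We next list the levels of a principal quadruple. For $q\le j\le a$ we have $L\le j+\eta<U$, so $(1,j)\in H(j+\eta)$. For $1\le j<q$ we have $L<2\eta<2(j+\eta)<U$, so $(2,j)\in H(j+\eta)$. For $2\le k\le a$ we have $1<U/k<a+\eta$. As $\eta>1$, some element of $S$ lies within $\eta$ of $U/k$, so $V(U/k)\ne\emptyset$. The number $U>a+\eta$ is not a level.

The levels are therefore these $K$ numbers, up to coincidences. A coincidence $j+\eta=U/k$ means $q-kj=(k-3)\eta$. For $k\ge4$ this is impossible, since $q<\eta$. For $k=3$ it means $q=3j$. For $k=2$ it forces $\eta\in\mathbb Z$.

3. Let $a\ge2/\delta$ and $\kappa>K-\delta a$. Then fewer than $\delta a+1$ of the numbers $j+\eta$ with $j\in S$ fail to be levels. By Lemma~\ref{cell}(2), no level $x$ satisfies $U/2<x<L$ or $x>U$. So $j+\eta$ fails for every integer $j$ with $L/2<j<L-\eta$ or $B<j\le a$, and all these integers lie in $S$. It follows that
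\[
L/2-\eta\le2\delta a\qquad\text{and}\qquad a-B\le2\delta a.
\]
If $p\ge2$, then $L/2-\eta\ge q$, so $q\le\min\{2\delta a,a/p\}\le a\sqrt{2\delta/p}$. By \eqref{strip}, there are at most $\sqrt{2\delta}\,a^3\sum_pp^{-3/2}+o(a^3)$ such quadruples.

If $p=1$, the two inequalities give $\eta\ge\max\{q,(a-q)/2\}-4\delta a$. A non-principal quadruple has $\eta\le\max\{q,(a-q)/2\}$. By \eqref{strip}, there are at most $4\delta a^3+o(a^3)$ of these.
\end{proof}

We now separate the bands. The upper pivot of a principal quadruple has level
\[
y=s-\eta=\frac Ur=\frac{3s+q}{r+3}.
\]
Let $g=\gcd(3s+q,r+3)$ and $d=(r+3)/g$, so that $d$ is the denominator of both $y$ and $\eta$ in lowest terms. Fix a positive integer $G$ and let $a\ge6G^2$. Call a principal quadruple \emph{regular} if $g\le G$, $r\ge a/G$, and its band has no upper pivot $(r',s')$ with $r'<r$.

The first two conditions give $d\ge a/G^2\ge6$. Hence $4\eta\notin\mathbb Z$, and in particular the pivot levels $q+\eta$ and $y$ differ. By Proposition~\ref{opt}, the $T(\kappa)$ words containing both give $T(\kappa)$ different optimal weight sets. We say that these weight sets \emph{belong} to the quadruple.

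\begin{lemma}\label{regular}
\leavevmode
\begin{enumerate}
\item All but $O(a^3/G+G^4a^2)$ principal quadruples are regular.
\item Two different regular quadruples with the same $\eta$ share no weight set.
\item A regular quadruple shares weight sets with fewer than $2G$ regular quadruples of smaller $\eta$, and it shares at most $T(3a/2+8)$ weight sets with each of them.
\end{enumerate}
\end{lemma}
\begin{proof}
1. At most $a^3/G$ principal quadruples have $r<a/G$. For a given $g\le a+3$, there are $O(a/g)$ choices of $r$, at most $a$ choices of $s$, and then $O(a/g)$ choices of $q$. So $O(a^3/G)$ principal quadruples have $g>G$.

Suppose that only the third condition fails. The second pivot has level $U/r'=y+k$, where $k=s'-s$ is a positive integer. From $ry=r'(y+k)$ we get $y=kr'/(r-r')$, so $d$ divides $r-r'$. Thus $r'+3=jd$ for an integer $j$ with $1\le j<g$. It follows that $r'\ge d/2\ge a/(2G^2)$ and $k<U/r'<6G^2$. The numbers $r,g,j,k$ determine $y$, and hence $3s+q$. Together with $q$ they determine the quadruple, which leaves at most $6G^4a^2$ possibilities.

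2. A weight set determines $B$, and $B$ and $\eta$ determine the band. The band determines $q=L-\eta$ and the upper pivot with the smallest first entry.

3. Mark the quadruple of smaller $\eta$ by primes, and let $\Delta=\eta-\eta'>0$. A common weight set gives $q+2\eta=B=q'+2\eta'$. Hence $2\Delta\in\mathbb Z$ and $U'=U-\Delta$. The common word contains $y$, so $y$ is a level of the primed band.

If $y=j+\eta'$ for some $j\in S$, then $2\eta=s-j+\Delta$, which contradicts $4\eta\notin\mathbb Z$. So $y=U'/j$ for some $j\in S$, and then $(r-j)y=\Delta$. Thus $2(r-j)$ is a positive multiple of $d$ smaller than $2gd$. This leaves fewer than $2G$ values of $\Delta$. Each determines the primed band, and so the primed quadruple.

Finally, we count the levels common to the two bands. At most $a$ of them have the form $j+\eta$. If $U/j=U'/j'$, then $j$ is a multiple of the numerator of $U/U'>1$ in lowest terms, which allows at most $a/2$ values of $j$. If $U/j=j'+\eta'$, then $j<U/\eta'<9$. So there are at most $3a/2+8$ common levels. A common word uses only these and contains both $q+\eta$ and $y$.
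\end{proof}

\begin{theorem}\label{count}
Both $N(m,a)$ and $M(m,a)$ have the following growth.
\begin{enumerate}
\item Uniformly for all $m,a\ge2$,
\[
N(m,a)\asymp M(m,a)\asymp a\,\min\{a,m\}^2\,(2a-1)^m.
\]
\item As $\min\{m,a\}\to\infty$, with $t=e^{-m/(2a)}$,
\[
N(m,a)\sim M(m,a)\sim\frac{a^3}{18}\,(2+t)(1-t)^2\,(2a-1)^m.
\]
\item For each fixed $a\ge2$, there is a positive integer $\nu_a$ such that
\[
N(m,a)\sim M(m,a)\sim\nu_a\,(2a-1)^m\qquad(m\to\infty).
\]
Moreover, $\nu_a\sim a^3/9$ as $a\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $Z=a^3T(K)$. By Lemma~\ref{T}(2), $Z\asymp a\min\{a,m\}^2K^m$. Since $K^m-(K-1)^m\le\min\{1,m/K\}K^m$, the first two terms of \eqref{upper} are $O(Z/\min\{a,m\})$.

1. Inequality \eqref{upper} and Lemma~\ref{principal}(1) give $M=O(Z)$. By Lemmas~\ref{principal}(2) and~\ref{regular}(1), there are absolute constants $G$ and $a_0$ such that, for $a\ge a_0$, at least $a^3/10$ regular quadruples have $\kappa=K$. A weight set belongs to at most $2G$ regular quadruples, as we see by applying Lemma~\ref{regular} to the one with the largest $\eta$. So $N\ge Z/(20G)$. For $a<a_0$, Lemma~\ref{levels}(2) gives $N\ge T(K)\ge Z/a_0^3$.

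2. Fix $\delta\in(0,1)$. Split the sum in \eqref{upper} into the principal quadruples, the other quadruples with $\kappa>K-\delta a$, and the rest. Lemmas~\ref{T} and~\ref{principal} give
\[
\frac MZ\le\frac19+\frac t{18}+O(\sqrt\delta)+O\big((1-\delta/2)^{m-2}\big)+o(1).
\]
Now fix $G$. For each regular quadruple, count only those of its weight sets that belong to no regular quadruple of smaller $\eta$. By Lemma~\ref{regular}, no weight set is counted twice, and the quadruple contributes at least $T(\kappa)-2G\,T(3a/2+8)$. For large $a$ we have $3a/2+8\le4K/5$. Hence
\[
\frac NZ\ge\frac19+\frac t{18}-O(1/G)-O\big(G(4/5)^{m-2}\big)-o(1).
\]
Let $\min\{m,a\}\to\infty$, and then let $\delta\to0$ and $G\to\infty$. Since $N\le M$, both are asymptotic to $(2+t)Z/18$. Lemma~\ref{T}(3) gives the stated formula.

3. For fixed $a$, only finitely many bands possess their required pivots. Let $\nu_a$ be the number of these with $\kappa=K$. It is positive by Lemma~\ref{levels}(2). For each such band, every word containing every level at least twice gives an output, so the band has $(1-o(1))K^m$ outputs. Every other band has at most $(K-1)^m$ outputs. This proves the claim for $M$.

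Two different bands with $\kappa=K$ can share a weight set only if they have the same $B$. Their values of $\eta$ then differ, and by Lemma~\ref{levels}(1) so do their largest levels. They therefore share at most $(K-1)^m$ weight sets, which proves the claim for $N$.

Finally, for each $a$ choose $m\ge a^2$ so large that $N/(\nu_aK^m)$ is within $1/a$ of $1$. Then $t\to0$, and statement 2 gives $\nu_a\sim a^3/9$.
\end{proof}

\begin{remark}
The loss is already large at practical sizes. For $a=9$, there are $20$ pairs with product below $9$ and $58$ with product above $9$, so there are at most $1160$ pivot quadruples. For nine criteria, \eqref{upper} gives $M(7,9)<6.4\times10^{10}$, which is less than $0.3\%$ of the $81^7$ inputs.

Other weighting methods retain more from the same data. The logarithmic least squares weights satisfy $w_i^2/(w_bw_w)=q_i/p_i$ \cite[equation~(4)]{csato}. There are $55$ different quotients of two numbers from $\{1,\ldots,9\}$. That method therefore produces at least $55^m$ weight sets, against $(\nu_9+o(1))17^m$ for the linear BWM.
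\end{remark}

\begin{remark}
No change of scale removes the loss. The proofs of Proposition~\ref{opt} and Lemma~\ref{levels}(1) do not use integrality. If $S$ is any set of $\sigma$ numbers in $[1,a]$ containing $1$ and $a$, a band has at most $2\sigma-1$ levels, and the band of an output is determined by at most one pivot of each kind. The $\sigma^{2m}$ inputs thus give at most $(\sigma^2+1)^2(2\sigma-1)^m$ outputs.
\end{remark}

\subsection{Numerical Examples}
\textbf{Example 1:} Take $A_b=(1,1,4,3,2,4,5)$ and $A_w=(5,2,5,2,3,2,1)^T$, with $b=1$ and $w=7$. This is Example~3 of \cite{rk25}, where $75$ PCSs with the same output are listed. The band is $(32/7,68/7)$, with $\eta=18/7$, and both kinds of pivot are required. The levels $x_2,\ldots,x_6$ are $32/7$, $17/7$, $68/21$, $34/7$, $17/7$, and
\begin{align*}
\Gamma(32/7)&=\{(1,2),(2,2)\},&\Gamma(17/7)&=\{4\}\times S,\\
\Gamma(68/21)&=\{3\}\times S,&\Gamma(34/7)&=\{2\}\times\{3,4,5\}.
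\end{align*}
Among these pairs, the only lower pivot is $(1,2)$ and the only upper pivot is $(4,5)$. The class has $1\cdot(5^2-4^2)\cdot5\cdot3=135$ members. In the $60$ additional ones, criterion $6$ carries the upper pivot and criterion $3$ does not.

For Examples 1, 2, 4 and 5 of \cite{rk25}, the cell sizes are $(1,2,2)$, $(3,3,3)$, $(4,2)$ and $(6,6,6)$. Formula \eqref{size} gives $4$, $9$, $2$ and $36$, so those four lists are complete.

\medskip\noindent\textbf{Example 2:} Let $a=7$ and $m=2$. The PCS $((3,4),(4,1))$ has band $(7,9)$, and the PCS $((2,1),(5,4))$ has band $(6,10)$. Both give $W=(8,3,2,1)/14$, but their optimal values are $1/14$ and $2/14$. So $N(2,7)<M(2,7)$.

\medskip\noindent\textbf{Example 3:} For $a=2$, the bands of outputs are $(2,2)$, $(2,3)$, $(4/3,2)$ and $(8/5,14/5)$, with $2$, $2$, $3$ and $3$ levels. Counting the words that contain the required pivot levels gives
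\[
M(m,2)=2^m+(2^m-1)+(3^m-2^m)+(3^m-2\cdot2^m+1)=2\cdot3^m-2^m.
\]
In particular, $\nu_2=2$.

\section{A Real-World Application}
An applied study may report the weights and $\epsilon^*$ without the comparisons. Theorem~\ref{inverse} allows a reader to reconstruct what can be reconstructed, and to test whether the reported figures are possible. Using the discreteness of responses to check published figures is also the idea behind the GRIM test of Brown and Heathers \cite{grim}.

We consider the agri-food supply chain study in \cite[Section~4]{rk25}, which is based on the answers of five experts collected by Per\c{c}in et al.\ \cite{percin}. Table~4 of \cite{rk25} gives each expert's local weights for six Industry~4.0 drivers. For expert $E_1$, these are
\[
(0.4900,\ 0.0847,\ 0.1186,\ 0.1977,\ 0.0659,\ 0.0430),\qquad\epsilon^*=0.1032.
\]
Up to rounding, \eqref{coord} gives $L=9$ and $\eta=12/5$, and the four quotients $U/x_i$ are $7$, $5$, $3$ and $9$. The cells have $4$, $5$, $5$ and $3$ pairs. Only the third contains an upper pivot, namely $(3,7)$. The class thus has $4\cdot5\cdot3=60$ members.

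Table~\ref{experts} treats all five experts. Each row describes the class of an exact output with $L=a$ that agrees with the published one to four decimals. In every class the best-to-other vector is unique, while between $60$ and $225$ other-to-worst vectors remain possible. For instance, $E_1$ could have rated the second and third drivers against the worst as $1$ and $5$, or as $4$ and $1$, without changing any weight or $\epsilon^*$.

\begin{table}[H]
\caption{Classes for the Industry 4.0 drivers. In a row with stars, at least one starred entry must take its largest value.}\label{experts}
\centering
\begin{tabular}{@{}cccllr@{}}
\toprule
Expert&$a$&$\eta$&$A_b$&Ranges of the entries of $A_w$&Class size\\
\midrule
$E_1$&9&$12/5$&$(1,7,5,3,9,9)$&(9, 1--4, 1--5, 7, 1--3, 1)&60\\
$E_2$&9&$12/5$&$(7,1,3,9,3,5)$&(1--4, 9, 3--7$^*$, 1, 3--7$^*$, 1--5)&180\\
$E_3$&7&$18/7$&$(5,5,3,7,1,3)$&(1--5$^*$, 1--5$^*$, 2--6, 1, 7, 2--6)&225\\
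$E_4$&9&$26/9$&$(1,5,7,7,5,9)$&(9, 1--5, 1--5$^*$, 1--5$^*$, 1--5, 1)&225\\
$E_5$&9&$12/5$&$(5,5,9,3,1,5)$&(1--5, 1--5, 1, 7, 9, 1--5)&125\\
\bottomrule
\end{tabular}
\end{table}

The test also finds an apparent misprint. Table~3 of \cite{rk25} gives the category weights of $E_5$ as $(0.0769,0.7949,0.1282)$, with $\epsilon^*=0.0949$. Allowing for rounding, $L\ge0.6999/0.07695>9$, so these figures are not an output for any $a\le9$. The weights agree with $(3,31,5)/39$, which arises from $a=9$ and the pair $(7,3)$, with $\epsilon^*=4/39\approx0.1026$. The ranking in that study is not affected.

\section{Conclusions and Future Directions}
We have measured the information that the linear BWM retains. Its output fixes the best-to-other vector to within one step, and it fixes the whole input when $\epsilon^*<w_w/2$. Beyond that threshold, much of the other-to-worst vector can be lost, and Theorem~\ref{largest} gives the exact extent of the worst case. The number of weight sets grows by a factor of $2a-1$ per criterion, compared with $a^2$ for the inputs, and no other scale with as many grades gives a larger factor. Studies using the model should therefore report the other-to-worst vectors, since a reader cannot in general recover them.

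Two questions remain open. Theorems~\ref{largest} and~\ref{count} range over all PCSs. Their upper bounds remain valid for PCSs that pass a consistency threshold such as those of \cite{liang}, but we have not determined the sharp values under that restriction. We have also not found the exact largest number of PCSs with the same weights when $\epsilon^*$ is allowed to differ, as it does in Example~2.

\begin{thebibliography}{99}
\bibitem{beem} Beemsterboer, D.~J.~C., Hendrix, E.~M.~T., and Claassen, G.~D.~H. (2018). On solving the best-worst method in multi-criteria decision-making. \emph{IFAC-PapersOnLine}, 51(11):1660--1665.

\bibitem{grim} Brown, N.~J.~L., and Heathers, J.~A.~J. (2017). The GRIM test: A simple technique detects numerous anomalies in the reporting of results in psychology. \emph{Social Psychological and Personality Science}, 8(4):363--369.

\bibitem{csato} Csat\'o, L. (2023). The logarithmic least squares priorities and ordinal violations in the best-worst method. arXiv:2304.12626, version of December 2024.

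\bibitem{cb} Csat\'o, L., and Boz\'oki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

\bibitem{liang} Liang, F., Brunelli, M., and Rezaei, J. (2020). Consistency issues in the best worst method: Measurements and thresholds. \emph{Omega}, 96:102175.

\bibitem{percin} Per\c{c}in, S., Bayraktar, Y., and Kumar, V. (2025). Evaluating the adoption of Industry 4.0, sustainability and circular economy drivers to achieve sustainable development goals--oriented agri-food supply chains. \emph{Business Strategy and the Environment}, 34(4):4871--4895.

\bibitem{rk24} Ratandhara, H.~M., and Kumar, M. (2024). An analytical framework for the multiplicative best-worst method. \emph{Journal of Multi-Criteria Decision Analysis}, 31(5-6):e1840.

\bibitem{rk25} Ratandhara, H.~M., and Kumar, M. (2025). An analytical framework for the linear best-worst method and its application to achieve sustainable development goals--oriented agri-food supply chains. arXiv preprint, June 2025.

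\bibitem{rezaei15} Rezaei, J. (2015). Best-worst multi-criteria decision-making method. \emph{Omega}, 53:49--57.

\bibitem{rezaei16} Rezaei, J. (2016). Best-worst multi-criteria decision-making method: Some properties and a linear model. \emph{Omega}, 64:126--130.

\bibitem{saaty} Saaty, T.~L. (1994). How to make a decision: The analytic hierarchy process. \emph{Interfaces}, 24(6):19--43.

\bibitem{salo} Salo, A.~A., and H\"am\"al\"ainen, R.~P. (1997). On the measurement of preferences in the analytic hierarchy process. \emph{Journal of Multi-Criteria Decision Analysis}, 6(6):309--319.

\bibitem{tu} Tu, J., Wu, Z., and Pedrycz, W. (2023). Priority ranking for the best-worst method. \emph{Information Sciences}, 635:42--55.

\bibitem{wu} Wu, Q., Liu, X., Zhou, L., Qin, J., and Rezaei, J. (2024). An analytical framework for the best-worst method. \emph{Omega}, 123:102974.
\end{thebibliography}
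\end{document}
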